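# Uniform Updating Is Age-Minimal for Battery-Blind Sensors with Mixed-Exponential Recharge Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor has a battery of $B\ge2$ units that is fully recharged at random times. We ask when it should attempt its status updates if the scheduler is *blind*, i.e., never observes the battery. For Poisson recharges, we prove that equally spaced attempts exactly minimize the long term average age of information among all blind policies, for every such $B$. The same holds for any stationary recharge process whose inter-recharge time is a mixture of exponentials with finite variance. Without the mixture assumption the statement is false: for every $B\ge2$, there is a three-valued renewal process under which an unevenly spaced schedule beats every uniform one. Uniform updating nevertheless stays within a factor $1+1/(4B)$ of the best blind policy for all stationary recharges with finite inter-recharge variance. For unit-rate Poisson recharges, the minimum blind age is $(1+\log 2B+o(1))/(2B)$ as $B\to\infty$. An indicator of an *empty* battery leaves this expansion unchanged, while an indicator of a *full* battery lowers the age to $(2+o(1))/B$.

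## I. Introduction

A timer, or a remote beacon, prompts an energy harvesting sensor for measurement updates. The sensor answers if it has energy and stays silent otherwise. Its battery is refilled at random times, but the prompts are scheduled without any knowledge of the battery. Frequent prompts drain the battery long before the next recharge, and infrequent ones leave the destination with stale information. We look for the schedule with the smallest long term average age of information.

The age metric was studied for queues in [1] and for energy harvesting sources in [2]. The random battery recharge model, in which every energy arrival fills the battery, comes from online power control [3]. For a scheduler that observes the battery, age thresholds that depend on the stored energy are optimal under Poisson arrivals. This was shown for full recharges in [4], [5], and for unit arrivals in [5], [6].

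Our starting point is the paper of Arafa, Yang and Ulukus [4]. It compares its multi threshold policy with a blind benchmark, best effort uniform updating with period $1/B$, and leaves open how well a blind policy can do. Best effort uniform updating is known to be optimal when the battery is infinite [7], including over erasure channels without feedback [8]. Those proofs use the fact that failed attempts become negligible, which is not so for a finite battery. Reference [9] treats a finite battery whose level is reported only inside the updates, and computes policies by dynamic programming on a truncated belief space. Reference [10] studies the open-loop choice of blocklengths and gives conditions under which constant schedules are suboptimal. We know of no earlier characterization of the optimal blind policy for a finite battery with $B\ge2$.

Equal spacing is a familiar optimizer elsewhere. It minimizes delay at an exponential server [11] and the energy of particles on a line with a convex repulsive potential [12]. The idea that one configuration can be optimal for all completely monotone potentials at once is the *universal optimality* of Cohn and Kumar [13]. Our cost is also a sum over pairs with a convex kernel, but the weight of each pair depends on the schedule. Because of these weights, convexity turns out not to be enough.

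We first prove that uniform updating is exactly optimal among blind policies when the inter-recharge time is a mixture of exponentials (Theorem 1). For general stationary recharges, we show that it is optimal within a factor $1+1/(4B)$ (Theorem 2) but need not be exactly optimal (Theorem 3). These results assume $B\ge2$ and a finite inter-recharge variance. Finally, for Poisson recharges and large $B$, we show that blindness increases the age by a factor asymptotic to $\frac14\log B$, even if the scheduler is told whenever the battery is empty (Theorem 4).

## II. System Model and Problem Formulation

The battery holds $B\ge2$ units. An update costs one unit and is delivered instantly and without error. At time $0$ the battery is full and the age is zero. Each recharge fills the battery. Logarithms are natural.

Recharges form a simple, almost surely nonempty, stationary point process of finite rate $\mu$. Let $\tau$ denote a typical inter-recharge time, i.e., one drawn from the Palm distribution. Then $\mu\mathbb E[\tau]=1$, and we assume throughout that $\mathbb E[\tau^2]<\infty$. Successive inter-recharge times may be dependent. By the Palm inversion formula [14, Ch. 1], a given interval of length $t$ contains no recharge with probability
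$$G(t)=\mu\,\mathbb E\left[(\tau-t)^+\right].\tag{1}$$
We write $H(t)\triangleq\int_t^\infty G(u)\,du$, which is finite. The model of [4] is the unit-rate Poisson process, with $G(t)=e^{-t}$.

A *blind policy* $\pi$ is a sequence of attempt times $0<s_1<s_2<\cdots$ tending to infinity. It may be random, but it is independent of the recharges. An attempt produces an update if and only if the battery is nonempty. With $s_0=0$, we call $(s_{i-1},s_i]$ the $i$th *cell* and denote its length by $x_i$. The age is the time since the last update, and $r(T)$ is its integral over $[0,T]$. We wish to minimize
$$\bar r(\pi)\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E[r(T)].$$

A *pattern* is a finite vector $\mathbf x=(x_1,\dots,x_n)$ of positive cell lengths. Let $T$ be its sum, and extend $x_i$ and $s_i$ to all integers $i$ by $x_{i+n}=x_i$ and $s_{i+n}=s_i+T$. Define
$$d(\mathbf x)\triangleq\frac1T\sum_{i=1}^n x_i^2,\qquad 
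C(\mathbf x)\triangleq\frac{d(\mathbf x)}2+\frac1T\sum_{i=1}^n\sum_{j<i}x_jx_i\,G(s_{i-1}-s_{j-B}),\tag{2}$$
where $j$ runs over all integers below $i$.

For a blind policy, let $\mathbf x_T$ be the pattern formed by its cells in $[0,T]$, with the last cell cut at $T$. The *effective period* of the policy is
$$d(\pi)\triangleq\limsup_{T\to\infty}\mathbb E[d(\mathbf x_T)].$$
This is twice the average age that $\pi$ would achieve with unlimited energy. It depends on neither $B$ nor the recharge process. Since $d(\pi)=\infty$ forces $\bar r(\pi)=\infty$, we only consider $d(\pi)<\infty$.

**Lemma 1.** *The policy that repeats a pattern $\mathbf x$ has average age $C(\mathbf x)$. Moreover, suppose that $F$ is continuous and convex on $[0,\infty)$ and that $C(\mathbf x)\ge F(d(\mathbf x))$ for all patterns. Then $\bar r(\pi)\ge F(d(\pi))$ for all blind policies.*

**Proof:** Condition on the attempt times, and let $\mathbf x_T=(x_1,\dots,x_n)$. The area $r(T)$ is half the sum of the squared lengths of the intervals into which the updates divide $[0,T]$. Cells $j<i$ lie in the same such interval exactly when attempts $j,\dots,i-1$ all fail. This happens exactly when $j>B$ and there is no recharge in $(s_{j-B},s_{i-1}]$. Expanding the squares, the conditional mean of $r(T)$ is
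$$\frac12\sum_{i=1}^nx_i^2+\sum_{B<j<i\le n}x_jx_i\,G(s_{i-1}-s_{j-B}).$$

This differs from $TC(\mathbf x_T)$ only by the terms with $j\le B$. Since $G$ is nonincreasing, for $J<i$ we have
$$\sum_{j\le J}x_jG(s_{i-1}-s_{j-B})\le\sum_{j\le J}x_jG(s_{i-1}-s_{j-1})\le H(s_{i-1}-s_J).$$
The omitted terms therefore total at most $\sum_{i=1}^n x_iH((s_{i-1}-s_B)^+)$. After division by $T$, this is at most $H(0)$, and it tends to zero because $s_i\to\infty$ and $H(t)\to0$. Bounded convergence gives
$$\frac1T\mathbb E[r(T)]=\mathbb E[C(\mathbf x_T)]+o(1).$$

For the first claim, take $T$ through multiples of the pattern length and use that $r$ is nondecreasing. For the second, Jensen's inequality gives $\mathbb E[C(\mathbf x_T)]\ge F(\mathbb E[d(\mathbf x_T)])$, and we let $T\to\infty$ along a sequence on which $\mathbb E[d(\mathbf x_T)]\to d(\pi)$. ∎

In particular, the *uniform policy* $s_i=id$ has average age
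$$\phi(d)\triangleq\frac d2+d\sum_{m\ge B}G(md).\tag{3}$$
The second term lies between $H(Bd)$ and $H((B-1)d)$, so $\phi$ is continuous on $[0,\infty)$ once we set $\phi(0)=H(0)$. Since $B\ge2$ and $G(0)=1$, we have $\phi(d)\le d/2+H(d)<\phi(0)$ for small $d>0$. Also $\phi(d)\to\infty$ as $d\to\infty$. Hence $\phi$ attains its minimum at a positive period.

## III. Poisson and Mixed-Exponential Recharges

We begin with $G(t)=e^{-t}$. Define
$$w(x)\triangleq\frac{x}{1-e^{-x}},\qquad h(x)\triangleq w(x)e^{-Bx},$$
with $w(0)=1$, so that $\phi(d)=d/2+h(d)$.

We have $w(x)=\frac x2+\frac x2\coth\frac x2$ and $(y\coth y)''=2(y\coth y-1)/\sinh^2y>0$. Thus $w$ is increasing and strictly convex, and $w(x)>1$ for $x>0$. The function $w(x)-x=x/(e^x-1)$ is positive and decreasing. It follows that $h(x)=(w(x)-x)e^{-(B-1)x}$ is a product of two positive, decreasing, strictly convex functions, and is therefore strictly convex.

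The next lemma is the main step. Its proof averages over the cells that contain a recharge instead of averaging over time. Under this weighting, the two cells in each pair of (2) have the same distribution.

**Lemma 2.** *Let $B\ge2$. For every pattern $\mathbf x$, with $d=d(\mathbf x)$,*
$$K(\mathbf x)\triangleq\frac1T\sum_{i=1}^n\sum_{j<i}x_jx_i\,e^{-(s_{i-1}-s_{j-B})}\ \ge\ h(d).$$
*Equality holds if and only if all the $x_i$ are equal.*

**Proof:** Put $m_j=1-e^{-x_j}$, $w_j=w(x_j)$, and $M=\sum_{j=1}^nm_j$. For an $n$-periodic sequence $f$, write $\langle f\rangle=\frac1M\sum_{j=1}^nm_jf_j$. Let $\bar w=\langle w\rangle$ and $V=\langle w^2\rangle-\bar w^2$. Since $m_jw_j=x_j$,
$$\bar w=\frac TM>1,\qquad d=\frac{\langle xw\rangle}{\bar w}.$$

For $j<i$, let $c_{ji}=m_jm_ie^{-(s_{i-1}-s_j)}$. This is the probability that cells $j$ and $i$ contain a recharge and no cell between them does. Both of the following sums telescope:
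$$\sum_{i>j}c_{ji}=m_j,\qquad\sum_{j<i}c_{ji}=m_i.$$
Hence $c_{ji}/M$ is a probability distribution on the pairs with $1\le i\le n$ and $j<i$. By periodicity, both of its marginals modulo $n$ are the weights that define $\langle\cdot\rangle$.

The $(j,i)$ term of $TK(\mathbf x)$ equals $c_{ji}w_jw_ie^{-(s_j-s_{j-B})}$. Jensen's inequality therefore gives
$$\log K(\mathbf x)\ge-\log\bar w+2\langle\log w\rangle-\sum_{k=0}^{B-1}\frac1M\sum_{j=1}^nm_jx_{j-k}.$$
Since $m_j$ is an increasing function of $x_j$, the rearrangement inequality gives $\sum_jm_jx_{j-k}\le\sum_jm_jx_j$. Thus
$$\log K(\mathbf x)\ge-\log\bar w+2\langle\log w\rangle-B\langle x\rangle.\tag{4}$$
The order of the cells no longer appears. We finish with three estimates in terms of $V$.

First, $x-w(x)$ and $w(x)$ are both increasing, so their covariance under $\langle\cdot\rangle$ is nonnegative. Hence
$$d-\langle x\rangle=\frac{\langle xw\rangle-\langle x\rangle\bar w}{\bar w}\ge\frac V{\bar w}.\tag{5}$$

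Second, for all $y>0$,
$$\log y\ge y-1-\frac{(y-1)^2}{2\min\{y,1\}}.$$
For $y\ge1$ this is the second order Taylor bound, and for $y\le1$ it reads $\log y\ge\sinh(\log y)$. Take $y=w_j/\bar w$, for which $\min\{y,1\}\ge1/\bar w$, and average to get
$$\langle\log w\rangle\ge\log\bar w-\frac V{2\bar w}.\tag{6}$$

Third, $d$ is the mean of the $x_j$ under the weights $x_j/T$. Convexity of $w$ gives $w(d)\le\sum_jx_jw_j/T=\bar w(1+V/\bar w^2)$, so
$$\log\bar w\ge\log w(d)-\frac V{\bar w^2}.\tag{7}$$

Substituting (5) and (6) in (4), and then using (7),
$$\log K(\mathbf x)\ge\log\bar w-Bd+(B-1)\frac V{\bar w}\ge\log h(d)+\frac V{\bar w}\left(B-1-\frac1{\bar w}\right).$$
The last bracket is positive because $B\ge2$ and $\bar w>1$. The inequality follows, and it is strict unless $V=0$. If $V=0$, all cells are equal and $K(\mathbf x)=h(d)$. ∎

We call $\tau$ *mixed-exponential* if $\mathbb P(\tau>t)=\mathbb E[e^{-\Theta t}]$ for some random variable $\Theta>0$. Examples are the exponential and hyperexponential laws, gamma and Weibull laws with shape at most one, and Pareto laws of the second kind.

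**Theorem 1.** *Let $B\ge2$, and let $\tau$ be mixed-exponential with finite variance. Then every blind policy satisfies*
$$\bar r(\pi)\ge\phi(d(\pi)).$$
*The function $\phi$ is strictly convex, and the uniform policy whose period is its unique minimizer $d^*$ is optimal among all blind policies. Every repeated pattern with unequal cells is strictly worse.*

**Proof:** By (1), $G(t)=\mu\mathbb E[\Theta^{-1}e^{-\Theta t}]=\int e^{-\theta t}\sigma(d\theta)$ for a probability measure $\sigma$ on $(0,\infty)$. Rescaling time in each term of (2) and (3) gives
$$C(\mathbf x)=\frac{d(\mathbf x)}2+\int\frac{K(\theta\mathbf x)}\theta\,\sigma(d\theta),\qquad
\phi(d)=\frac d2+\int\frac{h(\theta d)}\theta\,\sigma(d\theta).$$
The second formula shows that $\phi$ is strictly convex. Since $d(\theta\mathbf x)=\theta d(\mathbf x)$, Lemma 2 gives $C(\mathbf x)\ge\phi(d(\mathbf x))$, strictly if the cells are unequal. Lemma 1 completes the proof. ∎

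The period $d(\pi)$ is determined by the schedule alone. Thus, when $d(\pi)>0$, a single uniform schedule is at least as good as $\pi$ for all battery sizes and recharge processes in Theorem 1 *simultaneously*. Irregular spacing is therefore of no help when the recharge rate is unknown, or when one beacon prompts many sensors with different batteries and different mixed-exponential recharge laws.

## IV. The General Case

We now drop the mixture assumption. For $L>0$, define
$$Q_L(\mathbf x)\triangleq\frac1T\sum_{i=1}^n\sum_{j<i}x_jx_i\,(L-s_{i-1}+s_{j-B})^+.$$
By (1) and (2),
$$C(\mathbf x)=\frac{d(\mathbf x)}2+\mu\,\mathbb E[Q_\tau(\mathbf x)].\tag{8}$$
For equal cells of length $d$, $Q_L$ becomes $q_L(d)\triangleq d\sum_{m\ge B}(L-md)^+$. We compare this with
$$\ell_L(d)\triangleq\tfrac12\,(L-(B-1)d)^+(L-Bd)^+.$$
The function $\ell_L$ is convex, being a product of nonnegative, nonincreasing convex functions. Both $q_L(d)$ and $\ell_L(d)$ vanish when $L\le Bd$. When $L\ge Bd$, summing the arithmetic progression gives
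$$q_L(d)-\ell_L(d)=\tfrac12d^2\vartheta(1-\vartheta),\qquad\vartheta=L/d-\lfloor L/d\rfloor.\tag{9}$$

**Theorem 2.** *Let $B\ge2$. For every stationary recharge process with $\mathbb E[\tau^2]<\infty$ and every blind policy,*
$$\phi(d(\pi))\le\left(1+\frac1{4B}\right)\bar r(\pi).$$

**Proof:** Fix a pattern and let $d=d(\mathbf x)$. We first show that $Q_L(\mathbf x)\ge\ell_L(d)$, for which we may assume $L\ge Bd$.

Let $U$ be uniform on $[0,T)$, and define $p$ and $p'$ by $s_{p-1}\le U<s_p$ and $s_{p'-1}\le U+L<s_{p'}$. Then $p<i\le p'$ exactly when $s_{i-1}-L\le U<s_{i-1}$. Likewise, a pair $j<i$ satisfies $p+B\le j$ and $i\le p'$ exactly when $s_{i-1}-L\le U<s_{j-B}$. Integrating over $U$ and using periodicity,
$$\mathbb E\sum_{p<i\le p'}x_i=L,\qquad
\mathbb E\sum_{p<i\le p'}x_i^2=Ld,\qquad
\mathbb E\sum_{p+B\le j<i\le p'}x_jx_i=Q_L(\mathbf x).$$
Put $y_k=x_{p+k}\mathbf 1_{p+k\le p'}$ for $1\le k<B$, and $y_B=\sum_{p+B\le i\le p'}x_i$. Then
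$$\sum_{k=1}^B\mathbb E[y_k]=L,\qquad\sum_{k=1}^B\mathbb E[y_k^2]=Ld+2Q_L(\mathbf x).\tag{10}$$

For $k<B$, the Cauchy–Schwarz inequality gives $\mathbb E[y_k]\le\frac1T\sum_{j=1}^nx_jx_{j+k}\le d$. Hence $z\triangleq\sum_{k<B}\mathbb E[y_k]\le(B-1)d$. By (10) and Jensen's inequality,
$$Ld+2Q_L(\mathbf x)\ge\frac{z^2}{B-1}+(L-z)^2.$$
The right side decreases in $z$ up to $(B-1)L/B$, which is at least $(B-1)d$. Its value at $z=(B-1)d$ is $Ld+2\ell_L(d)$. This proves $Q_L(\mathbf x)\ge\ell_L(d)$.

Now let $\psi(d)=d/2+\mu\mathbb E[\ell_\tau(d)]$, which is continuous and convex. By (8) and Lemma 1, $\bar r(\pi)\ge\psi(d(\pi))$. For $d>0$, (9) and Markov's inequality give
$$\phi(d)-\psi(d)\le\frac{d^2}8\,\mu\,\mathbb P(\tau>Bd)\le\frac d{8B}\le\frac{\psi(d)}{4B}.$$
Finally, $\phi(0)=\psi(0)$. ∎

The kernel $G$ is always convex, so one might expect that the factor in Theorem 2 can be replaced by one. It cannot. In the construction below, a long inter-recharge time holds the best uniform period at a point where the cost of a shorter one is locally concave. A slow modulation of the cells then gains from this concavity while remaining commensurate with the long time.

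**Theorem 3.** *For every $B\ge2$, there is a stationary renewal recharge process, with inter-recharge times taking three values, under which some repeated pattern has strictly smaller average age than every uniform policy.*

**Proof:** Let $n\ge2B$ be a large integer, and set
$$\epsilon=\frac1{n^2},\qquad\rho_1=\frac1{8B^2},\qquad\rho_2=\frac1{(2B-1)n},\qquad\rho_0=1-\rho_1(B+\epsilon)-\rho_2n>0.$$
Let $\tau$ take the values $1$, $B+\epsilon$ and $n$ with probabilities proportional to $\rho_0$, $\rho_1$ and $\rho_2$. Then $\mu=\rho_0+\rho_1+\rho_2$, and (8) becomes
$$C(\mathbf x)=\frac{d(\mathbf x)}2+\rho_0Q_1(\mathbf x)+\rho_1Q_{B+\epsilon}(\mathbf x)+\rho_2Q_n(\mathbf x).\tag{11}$$

*The best uniform period is $1$.* Let $g(d)=d/2+\rho_2\ell_n(d)$ and $\beta=\rho_2B(B-1)$. Note that $\beta\ge1/(3n)$, and take $n$ large enough that $\beta\le\rho_1/2$. For $d\le n/B$, the linear terms cancel and $g(d)=g(0)+\beta d^2/2$. For $d\ge n/B$, we have $g(d)=d/2$. So $g$ is increasing. Since $\phi(1)=g(1)+\rho_1\epsilon$,
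$$\phi(d)-\phi(1)\ge[g(d)-g(1)]+\rho_1[q_{B+\epsilon}(d)-\epsilon]+\rho_2[q_n(d)-\ell_n(d)].\tag{12}$$
The third term is nonnegative by (9). We check that the sum is nonnegative in three ranges.

1. Let $d\le1$. Then $q_{B+\epsilon}(d)\ge q_B(d)+\epsilon d$ and $q_B(d)\ge\ell_B(d)\ge B(1-d)/2$. So the second term in (12) is at least $\rho_1(1-d)/2$. The first is at least $-\beta(1-d)$.

2. Let $1<d\le1+\frac1{2n}$. The first term is positive. Since $q_{B+\epsilon}(d)\ge\epsilon-B(d-1)$, the second is at least $-\frac{d-1}{8B}$. In (9) with $L=n$, we have $d\vartheta=1-(n-1)(d-1)\ge\frac12$ and $d(1-\vartheta)=n(d-1)$. So the third term is at least $\frac{d-1}{4(2B-1)}>\frac{d-1}{8B}$.

3. Let $d\ge1+\frac1{2n}$. The first term is at least $\frac\beta{2n}\ge\frac1{6n^2}$. The second is at least $-\rho_1\epsilon\ge-\frac1{32n^2}$.

*A modulated pattern is better.* For small $\eta>0$, let
$$x_j=1+\eta\xi_j,\qquad\xi_j=\sqrt2\cos(2\pi j/n),\qquad1\le j\le n.$$
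Then $\sum_j\xi_j=0$ and $\frac1n\sum_j\xi_j\xi_{j+k}=\gamma_k\triangleq\cos(2\pi k/n)$. Hence $T=n$ and $d(\mathbf x)=1+\eta^2$. We expand (11) as $\eta\to0$ with $n$ fixed.

For small $\eta$, we have $Q_1(\mathbf x)=0$, and the nonzero terms of $Q_{B+\epsilon}(\mathbf x)$ are exactly those with $i=j+1$. Thus
$$\begin{aligned}
Q_{B+\epsilon}(\mathbf x)&=\frac1n\sum_{j=1}^nx_jx_{j+1}\Big(\epsilon-\eta\sum_{k=0}^{B-1}\xi_{j-k}\Big)\\
&=\epsilon+\eta^2\Big(\epsilon\gamma_1-\sum_{k=0}^{B-1}(\gamma_k+\gamma_{k+1})\Big)+O(\eta^3).
\end{aligned}$$

For $Q_n$, we use (10) with $L=T=n$, so that $p'=p+n$. Writing $Z=\sum_{k=1}^{B-1}x_{p+k}$, we have $y_B=n-Z$ and
$$n(1+\eta^2)+2Q_n(\mathbf x)=n^2-2n\,\mathbb E[Z]+\mathbb E\Big[Z^2+\sum_{k=1}^{B-1}x_{p+k}^2\Big].$$
Since $\mathbb P(p=j)=x_j/n$, we get $\mathbb E[Z]=B-1+\eta^2\sum_{k=1}^{B-1}\gamma_k$. The last expectation in the display is a polynomial in $\eta$ with no linear term. Its quadratic coefficient $b_n$ is bounded in terms of $B$ alone, because $|\xi_j|\le\sqrt2$.

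Substituting in (11) gives $C(\mathbf x)=\phi(1)+A_n\eta^2+O(\eta^3)$, where
$$A_n=\frac12+\rho_1\Big(\epsilon\gamma_1-\sum_{k=0}^{B-1}(\gamma_k+\gamma_{k+1})\Big)-\frac1{2B-1}\Big(\frac12+\sum_{k=1}^{B-1}\gamma_k-\frac{b_n}{2n}\Big).$$
As $n\to\infty$, each $\gamma_k$ in this formula tends to $1$, so $A_n\to-2B\rho_1=-1/(4B)$. Fix $n$ with $A_n<0$, and then take $\eta$ small. We obtain $C(\mathbf x)<\phi(1)=\min_d\phi(d)$. ∎

## V. The Value of Battery Information

We return to unit-rate Poisson recharges. By Theorem 1, the minimum blind age is
$$\bar r_{\rm blind}=\min_{d>0}\left\{\frac d2+\frac{d\,e^{-Bd}}{1-e^{-d}}\right\}.\tag{13}$$
We compare it with what is possible when the scheduler sees one of two binary indicators at all times.

A *full indicator* shows whether the battery is full. By counting the updates since it was last on, the scheduler recovers the exact battery level. It can then run the multi threshold policy of [4], which is shown there to be optimal among uniformly bounded online policies. We recall the following from [4, Sec. IV]. Let
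$$f_1=\lambda+e^{-\lambda}-\tfrac12\lambda^2,\qquad f_j=f_1-e^{-f_{j-1}}.\tag{14}$$
The average age $\lambda_B$ of that policy is the positive $\lambda$ for which $f_B=\lambda$, and at this value $f_1,\dots,f_B$ are positive.

An *empty indicator* shows whether the battery is empty. A *busy period* starts at time $0$ or at a recharge of an empty battery, and ends with the update that empties the battery. During a busy period, the scheduler learns only that the period has not ended. A policy therefore chooses, at the start of each busy period, an increasing and locally finite list of update times, and follows it until the battery is empty. The choice may depend on the past and on independent randomization.

This class contains all blind policies, as well as all policies that only observe whether their attempts succeed. Let $\bar r_{\rm empty}$ be the infimum of the average age over the class.

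**Theorem 4.** *Let the recharges be Poisson with unit rate, let $B\ge2$, and put $\Lambda=1+\log 2B$. Then*
$$\frac{\Lambda}{2B+(1+\sqrt B)\Lambda}\le\bar r_{\rm empty}\le\bar r_{\rm blind}\le\frac\Lambda{2B}+\frac{\log 2B}{2B^2}.\tag{15}$$
*As $B\to\infty$, both ages equal $\Lambda/(2B)+O(B^{-3/2}\log^2B)$, the optimal blind period is $d^*=(\log 2B+o(1))/B$, and $\lambda_B\sim2/B$. In particular, both ages are asymptotic to $\frac14\lambda_B\log B$.*

**Proof:** For the last inequality in (15), take $d=(\log 2B)/B$ in (13) and use $w(d)\le1+d$. The middle inequality follows from the inclusion of the policy classes.

For the first inequality, fix a policy and a horizon $T$. We add an attempt at time $T$ if there is none, which does not change $r(T)$. Consider a busy period starting at a time $s_0<T$, and condition on the past and on the chosen list. Its planned updates up to the horizon are $s_0\le s_1<\dots<s_n=T$. Put $x_j=s_j-s_{j-1}$ and $m_j=1-e^{-x_j}$. Let $\nu\le n$ be the number of these updates that are carried out, and let $I$ indicate that one of them empties the battery. Set
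$$Y=\sum_{j\le\nu}x_j,\qquad S=\sum_{j\le\nu}x_j^2.$$

For $1\le j\le n-B+1$, consider the event that $\nu\ge j$, that a recharge occurs in $(s_{j-1},s_j]$, and that none occurs in $(s_j,s_{j+B-1}]$. On this event the busy period ends exactly at update $j+B-1$, so these events are disjoint. Whether $\nu\ge j$ is decided by time $s_{j-1}$. With $z_j=s_{j+B-1}-s_j$, independence of the Poisson increments gives
$$\mathbb E[I]\ge\sum_{j=1}^{n-B+1}\mathbb P(\nu\ge j)\,m_je^{-z_j}\ge\mathbb E\sum_{j=1}^{\nu-B+1}m_je^{-z_j}.$$

We apply the tangent bound $e^{-z}\ge(\Lambda-z)/(2B)$. From $x_j-x_j^2/2\le m_j\le x_j$ and the Cauchy–Schwarz inequality,
$$\sum_{j=1}^{\nu-B+1}m_jz_j\le(B-1)S,\qquad\sum_{j=1}^{\nu-B+1}m_j\ge Y-\sqrt{BS}-\frac S2.$$
Both bounds also hold when the sums are empty. Since $\sqrt S\le(S+1)/2$, we obtain
$$\mathbb E\left[I+\frac S2\right]\ge\frac\Lambda{2B}\,\mathbb E\left[Y-(1+\sqrt B)\frac S2-\frac{\sqrt B}2\right].\tag{16}$$

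Let $N$, $Y_T$ and $S_T$ be the totals of $I$, $Y$ and $S$ over the busy periods that start before $T$. There are at most $N+1$ such periods. Also, $N$ is at most one more than the number of recharges in $[0,T]$, so it is integrable. Put $R=\mathbb E[N+S_T/2]$.

Each of the $N$ depletions is followed by a wait for the next recharge, which is exponential with mean one and independent of the past. The expected sum of these waits is thus $\mathbb E[N]$, and so is the expected sum of their half squares. The first fact gives $\mathbb E[Y_T]\ge T-\mathbb E[N]$. Summing (16) over the busy periods now yields
$$R\ge\frac\Lambda{2B}\left(T-(1+\sqrt B)R-\frac{\sqrt B}2\right).\tag{17}$$

The area $r(T)$ is at least $S_T/2$ plus the half squares of the waits completed by time $T$. At most one wait extends beyond $T$. It lies inside the inter-recharge interval containing $T$, whose length has second moment $6$. Therefore $\mathbb E[r(T)]\ge R-3$. Solving (17) for $R$, dividing by $T$, and letting $T\to\infty$ proves the first inequality in (15). The expansion of the two ages follows from (15).

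Next, $d^*\le2\bar r_{\rm blind}\to0$, and the condition $\phi'(d^*)=0$ reads
$$e^{Bd^*}=2\left(Bw(d^*)-w'(d^*)\right).$$
Since $w(d^*)\to1$ and $0\le w'\le1$, we get $Bd^*=\log 2B+o(1)$.

Finally, evaluate (14) at $\lambda_B$ and put $\delta=1-f_1$. Then $0\le\delta\le\lambda_B^3/6$ and $f_j=1-e^{-f_{j-1}}-\delta$. Define $v_1=1$ and $v_j=1-e^{-v_{j-1}}$. We have $v_j\to0$ and $1/v_j-1/v_{j-1}\to1/2$, so $v_j\sim2/j$. (This is Kolmogorov's classical estimate for the survival probability of a critical Poisson branching process.) The map $v\mapsto1-e^{-v}$ is increasing and $1$-Lipschitz on $[0,\infty)$, so induction gives $0\le v_j-f_j\le j\delta$. Hence $\lambda_B\le v_B=O(1/B)$, and then $v_B-\lambda_B\le B\delta=O(B^{-2})$. ∎

## VI. Numerical Examples

The table evaluates (3), (13) and (14) for unit-rate Poisson recharges, rounded to two decimals.

| $B$ | Age with period $1/B$ | Optimal period $d^*$ | Optimal blind age | Multi threshold age $\lambda_B$ |
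|---|---|---|---|---|
| 2 | 0.72 | 0.74 | 0.69 | 0.59 |
| 5 | 0.51 | 0.49 | 0.35 | 0.30 |
| 10 | 0.44 | 0.31 | 0.21 | 0.17 |
| 20 | 0.40 | 0.19 | 0.12 | 0.09 |

The period $1/B$, which is the benchmark in [4], matches the attempt rate to the nominal energy arrival rate. Its age is $1/(2B)+w(1/B)/e$, which tends to $1/e$ rather than to zero. For the three larger batteries in the table, most of the gap between this benchmark and the multi threshold policy disappears once the period is set to $d^*$. By Theorem 1, no blind policy can close any of the remaining gap.

## VII. Conclusions

For a battery of at least two units, and stationary full recharges with mixed-exponential inter-recharge times of finite variance, uniform updating is exactly optimal among blind policies. For other inter-recharge laws of finite variance it can be suboptimal, but by a factor of at most $1+1/(4B)$. Under Poisson recharges with a large battery, blindness costs a factor asymptotic to $\frac14\log B$. A full indicator removes this loss, and an empty indicator asymptotically removes none of it.

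We do not know whether the factor in Theorem 2 is tight. Our proof of exact optimality relies on every recharge filling the battery, and it does not settle the corresponding question for unit energy arrivals.
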